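# Quantum lower bounds for estimating the quality of SVD-based data representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms measure the variance explained by the singular values above a threshold by nesting singular value estimation inside amplitude estimation. On dense data this costs $\widetilde O(\|A\|_F/(\epsilon\eta))$, where $\epsilon$ is the resolution on the singular values and $\eta$ is the error on the answer. We ask whether the two factors have to multiply. We prove that they do for $\eta\ge\epsilon/\|A\|_F$, even with QRAM access, entry queries, and a gap around the threshold. The same method shows that exactly counting the principal components of a well-separated $n\times n$ sign matrix takes $n^{4/3-o(1)}$ queries. We also estimate the variance explained by the top $k$ components in time $\widetilde O(\sqrt k/\eta)$, with no gap assumption, and prove a matching lower bound for small $\eta\ge k^{-1/2}$.

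**Keywords:** quantum query complexity, singular value decomposition, explained variance, principal component analysis

## 1 Introduction

Before reducing the dimension of a dataset, an analyst wants to know how many components are worth keeping and how much variance they retain. Bellante, Luongo, and Zanero [1] gave quantum procedures for both questions. Each calls a singular value estimation routine, of cost $\mu(A)/\epsilon$, about $1/\eta$ times. On every dataset in their experiments, the normalization $\mu(A)$ is the Frobenius norm.

All these calls concern the same matrix. *Must the Frobenius norm be paid again in every call?* An algorithm could store part of the matrix and reuse it, as quantum walks do. Standard composition arguments do not exclude this. A direct sum of $1/\eta$ hard instances has a larger Frobenius norm, and only yields the bound $\Omega(\|A\|_F/(\epsilon\sqrt\eta))$.

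We show that the full product is necessary. Our instances are $n\times n$ sign matrices with no singular value within $\epsilon=\sqrt n$ of the threshold, so that $\|A\|_F/\epsilon=\sqrt n$.

| Task | Known upper bound | Our lower bound |
|---|---|---|
| Explained variance, small additive error $\eta\ge n^{-1/2}$ | $\widetilde O(\sqrt n/\eta)$ | $\widetilde\Omega(\sqrt n/\eta)$ |
| Number of components, small relative error $\eta\ge n^{-1/2}$ | $\widetilde O(\sqrt n/\eta)$ | $\widetilde\Omega(\sqrt n/\eta)$ |
| Exact number of components | $\widetilde O(n^{3/2})$ | $n^{4/3-o(1)}$ |

The last row is not known to be tight. To our knowledge, it is the first superlinear bound for this problem. It also implies that the quantum speed-up for estimating the whole spectrum is less than quadratic.

Section 2 fixes the model and recalls the tools. Section 3 proves the lower bounds. Section 4 applies them to principal component analysis (PCA), correspondence analysis, and latent semantic analysis, and presents the gap-free algorithm. The appendix discusses related work.

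## 2 Quantum preliminaries and notation

### 2.1 Notation

The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. As in [1], the numbers $\lambda^{(i)}=\sigma_i^2/\|A\|_F^2$ are called factor score ratios. We write
$$k_\theta=\#\{i:\sigma_i\ge\theta\},\qquad p_k=\sum_{i\le k}\lambda^{(i)}.$$
The variance explained above the threshold $\theta$ is therefore $p_{k_\theta}$.

A *sign matrix* has entries in $\{-1,1\}$. In the lower bounds, $n$ is sufficiently large and $d=\lceil\log_2 n\rceil$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide poly-logarithmic factors. Algorithms must succeed with probability at least $2/3$.

### 2.2 Quantum preliminaries

**Data access.** By *quantum access* to $A$ we mean coherent queries to the data structure of Kerenidis and Prakash [2]. It stores the entries and partial sums of their squares, and it supports the state preparations used in [1].

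For a sign matrix, the partial sums do not depend on the input. A query to the structure, for $A$ or $A^T$, can thus be simulated with $O(1)$ entry queries, and it suffices to count these. The acceptance probability of an algorithm with $q$ entry queries has the form
$$f(A)=\langle\phi|W_{2q}O_A\cdots W_1O_AW_0|\phi\rangle,\qquad O_A=B_0+\sum_e a_eB_e. \tag{1}$$
Here $e$ ranges over the entries, the $B$'s are orthogonal projectors summing to the identity, and the $W_t$ are input-independent contractions.

**Useful subroutines.** The next two results are needed only in Section 4.

**Theorem 1** (Singular value estimation [1, 2]). *Let there be quantum access to $A$, with $\|A\|_F=1$. In time $\widetilde O(1/\epsilon)$ one can coherently sample an estimate $\overline\sigma$ with $|\overline\sigma-\sigma_i|\le\epsilon$, where $i$ has probability $\lambda^{(i)}$. The dependence on the failure probability is logarithmic.*

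The routine is a phase estimation. Running it twice on the same eigenvector gives two estimates of the same $\sigma_i$, at any two precisions.

**Theorem 2** (Amplitude estimation [3]). *Given a coherent sampler of a variable in $[0,b]$ with mean $a$, $O(m)$ calls estimate $a$ with error $O(\sqrt{ab}/m+b/m^2)$, with probability at least $8/\pi^2$.*

**Polynomials.** We use a special case of [4, Theorem 1.1].

**Theorem 3** (Degree of approximate counting [4]). *There is a constant $c_0\in(0,1]$ with the following property. Let $N/4\le w<w+h\le3N/4$, with $N,w,h$ integers. Suppose that a real polynomial lies in $[-0.45,1.45]$ on $\{0,\dots,N\}$, is at most $0.45$ at $w$, and is at least $0.55$ at $w+h$. Then its degree is at least $c_0N/h$.*

## 3 New quantum lower bounds

We plant $w$ large singular values in a random sign matrix, so that the low moments of the planted strengths do not depend on $w$. A finite difference in $w$ then becomes a derivative along long walks through the entries. Bounding these derivatives shows that the acceptance probability of a fast algorithm is nearly a low-degree polynomial in $w$.

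### 3.1 Planting principal components

Set
$$N=\lfloor n/d^{13}\rfloor,\qquad \sigma_*=d^3\sqrt{3n/\mathrm e},\qquad \theta=\sigma_*\Big(1-\frac1{3d^2}\Big).$$

**Definition 1** (Separated matrix). An $n\times n$ sign matrix is *separated* if it has no singular value in $[\theta-\sqrt n,\theta+\sqrt n]$ and $k_\theta\ge n/d^{14}$.

For $t\in[0,\pi]$, define the *strengths* and the *block*
$$s_j(t)=d^6\Big(2+\cos\frac{2\pi j+t}{d}\Big),\qquad X_t=\frac1{\sqrt n}\sum_{j=1}^d\sqrt{s_j(t)}\,u_jv_j^T,$$
where the $u_j,v_j\in\mathbb R^n$ are independent standard Gaussian vectors.

For $1\le m<d$ we have $\sum_j\cos(m(2\pi j+t)/d)=0$. Hence the power sums of the strengths up to degree $d-1$ are constant in $t$, and
$$\sum_j s_j'(t)s_j(t)^m=0\qquad(0\le m\le d-2). \tag{2}$$

**Definition 2** (Planted distribution $\mathcal D_w$). Let $X$ be a sum of $N$ independent blocks, of which $w$ have $t=0$ and the others have $t=\pi$. Let $Y=X+G$, where $G$ has independent standard Gaussian entries. Given $Y$, draw the entries of $A$ as independent signs with means $\sin y_e$.

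**Lemma 4** (Spectrum of the planted matrix). *Let $s_{(1)}\ge s_{(2)}\ge\cdots$ be the strengths in $X$, padded with zeros. With probability at least $1-1/n$, a matrix $A\sim\mathcal D_w$ satisfies*
$$\sigma_i=\sqrt{ns_{(i)}/\mathrm e}\pm O(\sqrt n)\quad\text{for all }i.$$
*In this event, if $w\ge N/4$, then $A$ is separated and $k_\theta=w$.*

*Proof.* Each event below fails with probability at most $n^{-2}$.

Write $X=U\operatorname{diag}(\sqrt s)V^T/\sqrt n$, where $U$ and $V$ are Gaussian with $R=Nd\le n/d^{12}$ columns. The singular values of $U$ and $V$ are $\sqrt n(1\pm O(d^{-6}))$ [5, Theorem 4.6.1]. Thus those of $X$ are $\sqrt{ns_{(i)}}\pm O(\sqrt n)$. By Weyl's inequality, it remains to prove $\|A-\mathrm e^{-1/2}X\|=O(\sqrt n)$.

Given $X$, the matrix $A-\mathrm e^{-1/2}\sin X$, with the sine taken entrywise, has independent, centered, bounded entries. Its norm is $O(\sqrt n)$ [5, Theorem 4.4.5].

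To compare $\sin X$ with $X$, fix $V$ with $\|V\|\le2\sqrt n$ and all squared row norms at most $2R$. Each entry of $X$ is then Gaussian with variance at most $6d^{-6}$, so all entries lie in $[-d^{-2},d^{-2}]$. Let $\zeta(y)=\sin y-y$ on this interval, extended continuously by constants. This function is odd and $d^{-4}$-Lipschitz.

For unit vectors $z,z'$, the quantity $z^T\zeta(X)z'$ is a centered function of $U$ with Lipschitz constant at most $4d^3\cdot d^{-4}\le1$. Gaussian concentration and a union bound over two $1/4$-nets of size $9^n$ give $\|\zeta(X)\|=O(\sqrt n)$. This proves the formula.

Exactly $w$ strengths equal $3d^6$, and they correspond to the value $\sigma_*$. The others are at most $d^6(2+\cos(\pi/d))$, and correspond to values below $\sigma_*(1-2/(3d^2))$. Both groups are at distance $\Omega(d\sqrt n)$ from $\theta$. ∎

### 3.2 Bounding the progress of a query

Fix a $q$-query algorithm with acceptance probability $f$. Define
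$$g(Y)=\mathbb E[f(A)\mid Y],\qquad \overline g(X)=\mathbb E_G\,g(X+G).$$

We view rows and columns as the vertices of a complete bipartite graph, and entries as its edges. Give each edge a variable $x_e$, and let $M$ be the symmetric $2n\times2n$ adjacency matrix of these variables. For a polynomial $P$, we write $P(\partial)$ for the operator obtained by replacing $x_e$ with the derivative $\partial_e$ in entry $e$.

A *string* is a triple $(a,b,j)$ of two vertices, its *ends*, and a length $j\ge1$. A *configuration* $\Gamma$ is a multiset of strings. It has $\#\Gamma$ strings, total length $|\Gamma|$, and polynomial
$$P_\Gamma=\prod_{(a,b,j)\in\Gamma}(M^j)_{ab}.$$

The *degree of a vertex* in a monomial is the total exponent of its incident edges. Let $\Delta=d+2$. Given integer caps $0\le\Delta_a\le\Delta$, we write $[P]$ for the part of $P$ in which every vertex $a$ has degree at most $\Delta_a$.

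The intuition behind the next lemma is that a query can start a string, extend one, or join two. The caps leave few strings to extend or join at any queried edge. Starting strings is easy, but its effect on the potential below is only of second order.

**Lemma 5** (Walks with bounded degrees). *There is an absolute constant $C_1$ with the following property. Let $L\ge1$ and $\alpha>0$ satisfy $\tau:=\alpha+\alpha^{4/3}L^{1/3}\le n^{-1/4}$. For all caps, all $X$, and all $\Gamma$ with $|\Gamma|\le L$,*
$$\Big(\mathbb E_G\big|[P_\Gamma](\partial)g(X+G)\big|^2\Big)^{1/2}\le\alpha^{-L}\exp(d^{C_1}q\tau).$$

We define a potential and show that each query multiplies it by at most $1+d^{O(1)}\tau$.

*Proof.* We write $\lesssim$ for inequalities that hold up to a factor $d^{O(1)}$.

*Purifying the input.* Add one qubit per entry, and let
$$Z(y)=\begin{pmatrix}\sin y&\cos y\\ \cos y&-\sin y\end{pmatrix}.$$
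In (1), replace $a_e$ with $Z_e=Z(y_e)$, acting on qubit $e$. The $Z_e$ are commuting reflections. Measuring them in $|0\cdots0\rangle$ gives independent signs with means $\sin y_e$. If $\psi_t(Y)$ is the vector obtained from $|\phi,0\rangle$ after applying $W_t$, then $g(Y)=\langle\phi,0|\psi_{2q}(Y)\rangle$.

Let $\mathcal T$ be the space of vector-valued functions that, in each variable $y_e$, are linear combinations of $1$, $\sin y_e$, and $\cos y_e$. Equip it with the norm $\|\psi\|^2=\mathbb E_G\|\psi(X+G)\|^2$. Since $Z_e^2=I$, every $\psi_t$ is in $\mathcal T$. The space is closed under derivatives, and
$$\|\partial_e\psi\|\le2\|\psi\|\qquad(\psi\in\mathcal T). \tag{3}$$
Indeed, by translation invariance it suffices to check $\psi=a+b\cos y+c\sin y$ for a standard Gaussian $y$. In this case $\|\psi\|^2\ge0.19|b|^2+0.43|c|^2$ and $\|\psi'\|^2\le0.44|b|^2+0.57|c|^2$.

*Enforcing the caps.* Give each vertex $a$ a counter $\mathbb C^{\Delta_a+1}$, with the non-orthogonal basis $\xi_m=|0\rangle+\cdots+|m\rangle$. Define $S_a\xi_m=\xi_{m+1}$ for $m<\Delta_a$, and $S_a\xi_{\Delta_a}=0$. Then
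$$\langle0|S_a^m|0\rangle=1\quad(m\le\Delta_a),\qquad S_a^m=0\quad(m>\Delta_a).$$
In the standard basis the entries of $S_a$ are in $\{0,\pm1\}$, so $\|S_a\|\le\Delta+1$. For $e=\{a,b\}$, put $S_e=S_aS_b$.

*The potential.* Let $\nu=(\sqrt L/\alpha)^{1/3}\ge1$, so that
$$\alpha^2\nu^2=\alpha\sqrt L/\nu=\alpha^{4/3}L^{1/3}\le\tau. \tag{4}$$
Put $\widehat P_\Gamma=\alpha^{|\Gamma|}\nu^{\#\Gamma}P_\Gamma$. For $\psi\in\mathcal T$, define
$$\Psi_\Gamma=\widehat P_\Gamma(S\partial)(\psi\otimes|0\rangle),$$
where $S_e\partial_e$ replaces $x_e$. Projecting the counters on $|0\rangle$ gives $[\widehat P_\Gamma](\partial)\psi$.

Call $\Gamma$ *admissible* if $|\Gamma|\le L$ and at most $\Delta$ ends lie at each vertex. If more than $\Delta$ ends lie at one vertex, every monomial of $P_\Gamma$ violates a cap. Such a configuration has $[P_\Gamma]=0$, and
$$S_e^m\,\frac{\partial^mP_\Gamma}{\partial x_e^m}(S\partial)=0\qquad(m\ge0). \tag{5}$$

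Let $\Psi=(\Psi_\Gamma)$ range over the admissible configurations, including the empty one. The potential is $\|\Psi\|^2=\sum_\Gamma\|\Psi_\Gamma\|^2$. It starts at $1$, and the contractions $W_t$ do not increase it.

*Cutting strings.* Summing over the two orientations $(u,v)$ of $e$, we have
$$\frac{\partial}{\partial x_e}(M^j)_{ab}=\sum_{(u,v)}\sum_{i=0}^{j-1}(M^i)_{au}(M^{j-1-i})_{vb}.$$
Since $M^0=I$, each term *deletes* a string of length one, *shortens* a longer string at an end, or *splits* a string in two. Let $K_e(\Gamma,\Gamma')$ be the resulting coefficient of $\widehat P_{\Gamma'}$ in $\partial\widehat P_\Gamma/\partial x_e$, for admissible $\Gamma,\Gamma'$. The three kinds of cut have weights $\alpha\nu$, $\alpha$, and $\alpha/\nu$, and they give a decomposition
$$K_e=K_e^{\rm del}+K_e^{\rm short}+K_e^{\rm split}.$$

A given $\Gamma$ has at most $2\Delta$ deleting or shortening cuts at $e$, because each uses an end at $u$ or $v$. It has at most $2L$ splitting cuts.

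Conversely, fix $\Gamma'$ and a kind of cut. To undo the cut, choose an orientation and at most two ends at $u,v$. There are at most $2\Delta^2$ choices. Each determines $\Gamma$, the string that was cut, and the place of the cut. That string has at most $\Delta$ copies in $\Gamma$, so at most $2\Delta^3$ cuts of each kind lead to $\Gamma'$.

The norm of a non-negative matrix is at most the geometric mean of its largest row sum and largest column sum. Using (4), we obtain
$$\|K_e^{\rm del}\|\lesssim\alpha\nu\le\sqrt\tau,\qquad \|K_e^{\rm short}\|\lesssim\alpha\le\tau,\qquad \|K_e^{\rm split}\|\lesssim\alpha\sqrt L/\nu\le\tau. \tag{6}$$

*One query.* The potential splits over the ranges of the projectors $B$, and the query acts trivially on the range of $B_0$. We may therefore assume $\psi=B_e\psi$, so that the query maps $\psi$ to $Z_e\psi$. Leibniz's rule, with (5) used to discard inadmissible configurations, gives
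$$\Psi^{\rm new}=\sum_{m\ge0}\frac1{m!}Z_e^{(m)}(S_eK_e)^m\Psi.$$
All derivatives $Z_e^{(m)}$ are unitary. By (6) and $\tau\le n^{-1/4}$,
$$\Psi^{\rm new}=Z_e\Psi+\Xi+\mathcal R,\qquad \Xi=Z_e'S_eK_e^{\rm del}\Psi,$$
where $\|\Xi\|\lesssim\sqrt\tau\|\Psi\|$ and $\|\mathcal R\|\lesssim\tau\|\Psi\|$.

It remains to bound $\langle Z_e\Psi,\Xi\rangle$. Let $\Pi_e$ project on the configurations that contain $(u,v,1)$ or $(v,u,1)$. Then $\Pi_e\Xi=\Xi$. For either orientation,
$$\Psi_{\Gamma+(u,v,1)}=\alpha\nu\,S_e\partial_e\Psi_\Gamma.$$
By (3), this implies $\|\Pi_e\Psi\|\lesssim\sqrt\tau\|\Psi\|$. Consequently,
$$|\langle Z_e\Psi,\Xi\rangle|\le\|\Pi_e\Psi\|\,\|\Xi\|\lesssim\tau\|\Psi\|^2,$$
and $\|\Psi^{\rm new}\|^2\le(1+d^{C_1}\tau)\|\Psi\|^2$.

After $2q$ queries, $\|\Psi\|\le\exp(d^{C_1}q\tau)$. The claim follows by projecting $\Psi_\Gamma$ on the initial state of all registers and dividing by $\alpha^{|\Gamma|}\nu^{\#\Gamma}\ge\alpha^L$. ∎

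We now remove the caps. Walks that often visit high-degree vertices contribute little for any bounded function. The remaining walks reduce to Lemma 5.

**Lemma 6** (Products of long walks). *For every $c\in(0,1)$ there is a constant $C$ with the following property. Let $\Gamma$ consist of $\ell\ge1$ strings of length $2d$, and suppose that*
$$L=2d\ell\le n^{1-c},\qquad q\le d^{-C}\min\{L\sqrt n,(Ln)^{2/3}\}.$$
*Then $|P_\Gamma(\partial)\overline g(X)|\le(\sqrt n/d^4)^L$ for every $X$.*

*Proof.* Expand $P_\Gamma$ as a sum over tuples of $\ell$ walks. A tuple has $L$ steps and $L+\ell$ vertex positions. Let $\mathcal H$ be its set of vertices of degree greater than $\Delta$, and let $I$ be the set of positions they occupy.

Since $|\mathcal H|\le2L/\Delta$, there are at most $(2n+1)^{2L/\Delta}\le4^L$ choices of $\mathcal H$. There are also at most $4^L$ choices of $I$. Define $\beta$ by $n^{c\beta/2}=d^5$.

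*Tuples with $|I|>\beta L+\ell$.* For $P=\sum_mP_mx^m$, with $m$ a multi-index, put $\|P\|_\star^2=\sum_m m!\,|P_m|^2$. Gaussian integration by parts gives
$$P(\partial)\overline g(X)=\mathbb E\Big[g(X+G)\sum_mP_m\mathrm{He}_m(G)\Big].$$
The Hermite polynomials are orthogonal with squared norms $m!$, and $|g|\le1$. Hence $|P(\partial)\overline g(X)|\le\|P\|_\star$.

For this norm, the adjoint of multiplication by $x_e$ is $\partial/\partial x_e$. Let $(Q_b)$ be polynomials of degree at most $L$, indexed by one side of the graph. For a vertex $a$ on the other side,
$$\Big\|\sum_bx_{ab}Q_b\Big\|_\star^2
=\sum_b\|Q_b\|_\star^2+\sum_{b,b'}\Big\langle\frac{\partial Q_b}{\partial x_{ab'}},\frac{\partial Q_{b'}}{\partial x_{ab}}\Big\rangle_\star
\le\sum_b\|Q_b\|_\star^2+\sum_{b,b'}\Big\|\frac{\partial Q_b}{\partial x_{ab'}}\Big\|_\star^2.$$
We sum over $a$ in a set $\mathcal A$ and use $\sum_e\|\partial Q_b/\partial x_e\|_\star^2\le L\|Q_b\|_\star^2$, obtaining
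$$\sum_{a\in\mathcal A}\Big\|\sum_bx_{ab}Q_b\Big\|_\star^2\le(|\mathcal A|+L)\sum_b\|Q_b\|_\star^2. \tag{7}$$

Fix $(\mathcal H,I)$. All coefficients are non-negative, so the norm only grows if we sum over all tuples whose positions in $I$ lie in $\mathcal H$. Build this sum one step at a time, as a vector of polynomials indexed by the current vertex.

By (7), a step multiplies the squared norm by at most $2n$, and by at most $2L$ if it lands in $I$. Selecting the endpoint of one walk and starting the next does not increase the norm. More than $\beta L$ steps land in $I$. The total contribution of these tuples is thus at most
$$16^L(2n)^{L/2}(L/n)^{\beta L/2}\le(23\sqrt n/d^5)^L.$$

*Tuples with $|I|\le\beta L+\ell$.* Group them according to $I$ and the vertices at all positions in $I$ or adjacent to it. Since $n^{3\ell}\le3^L$, the number of groups is at most
$$4^Ln^{3(\beta L+\ell)}\le(12d^{30/c})^L.$$

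In a non-empty group, $\mathcal H$ is fixed, and the steps touching $I$ form a fixed monomial $x^m$. The other steps form subwalks with fixed ends and lengths, described by a configuration $\Gamma'$.

A choice of these subwalks belongs to the group exactly when it avoids $\mathcal H$ and keeps the total degree of every other vertex at most $\Delta$. The group therefore sums to $x^m[P_{\Gamma'}]$. The caps are $0$ on $\mathcal H$, and elsewhere they are $\Delta$ minus the degree in $x^m$.

Apply Lemma 5 with $\alpha=d^{5+30/c}/\sqrt n$. Then $\tau\le n^{-1/4}$, and the hypothesis on $q$ gives $d^{C_1}q\tau\le L$ if $C$ is large enough. By (3), the derivatives in $x^m$ cost at most $2^L$. The total contribution is at most
$$(12d^{30/c}\cdot2\mathrm e/\alpha)^L\le(66\sqrt n/d^5)^L.$$
Adding the two contributions proves the lemma. ∎

### 3.3 Bounding the cost of the quality estimates

**Theorem 7** (Distinguishing planted matrices). *For every $c\in(0,1)$ there is a constant $C$ with the following property. Let $N/4\le w<w+h\le3N/4$ and $\rho=N/h\le n^{1-c}$. An algorithm that accepts $\mathcal D_w$ with probability at most $0.4$, and $\mathcal D_{w+h}$ with probability at least $0.6$, makes at least*
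$$d^{-C}\min\{\rho\sqrt n,(\rho n)^{2/3}\}$$
*queries.*

We express a finite difference of the acceptance probability through the derivatives of Lemma 6, and then apply Theorem 3.

*Proof.* Suppose that the algorithm makes fewer queries. Let $\ell=\lceil c_0\rho\rceil$ and $L=2d\ell$. Then $\rho\le L\le n^{1-c/2}$, so Lemma 6 applies with $c/2$.

For a real $n\times n$ matrix $T$, put $Q=TT^T/n$ and $\chi_t(T)=\mathbb E\,\mathrm e^{i\langle T,X_t\rangle}$. Integrating first over the $v_j$ and then over the $u_j$ gives
$$\chi_t=\prod_j\det(I+s_jQ)^{-1/2},\qquad
\mathbb E\big[u_ju_j^T\mathrm e^{i\langle T,X_t\rangle}\big]=(I+s_jQ)^{-1}\chi_t.$$
Hence $\chi_t'=-\frac12\chi_t\sum_js_j'\operatorname{tr}[Q(I+s_jQ)^{-1}]$. Substitute the exact identity
$$Q(I+sQ)^{-1}=\sum_{m=0}^{d-2}(-s)^mQ^{m+1}+(-s)^{d-1}Q^d(I+sQ)^{-1}.$$
The finite sum cancels by (2), leaving
$$\chi_t'=\frac12\sum_js_j's_j^{d-1}\,\mathbb E\big[u_j^T(-Q)^du_j\,\mathrm e^{i\langle T,X_t\rangle}\big]. \tag{8}$$
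For rows $a,b$, multiplying $\mathrm e^{i\langle T,X\rangle}$ by $((-Q)^d)_{ab}$ is the same as applying $n^{-d}(M^{2d})_{ab}(\partial)$.

Let $F(z)$ be the acceptance probability on $\mathcal D_z$, and let $DF(z)=F(z+1)-F(z)$. The function $\overline g$ is a finite sum $\sum_T\gamma_T\mathrm e^{i\langle T,X\rangle}$. For $0\le z\le N-\ell$, independence of the blocks gives
$$D^\ell F(z)=\sum_T\gamma_T\,\chi_0^z\,\chi_\pi^{N-z-\ell}(\chi_0-\chi_\pi)^\ell.$$

Write each of the last $\ell$ factors as $-\int_0^\pi\chi_t'\,dt$, and apply (8) with an independent block for each factor. Summing over $T$ expresses $D^\ell F(z)$ as a signed mixture of values $P_\Gamma(\partial)\overline g(X)$, where $\Gamma$ consists of $\ell$ strings of length $2d$.

We have $\sum_j|s_j'|\le d^6$, $s_j\le3d^6$, and $\mathbb E\|u_j\|_1^2\le n^2$. Each factor therefore has total absolute weight at most $n^2(3d^6/n)^d$. Since Lemma 6 holds for every $X$,
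$$|D^\ell F(z)|\le\Big[n^2\Big(\frac{3d^6}{n}\Big)^d\Big(\frac n{d^8}\Big)^d\Big]^\ell\le n^{-2\ell}.$$

For $0\le z\le N$, Newton's formula reads
$$F(z)=\sum_{j<\ell}\binom zjD^jF(0)+\sum_{i=0}^{z-\ell}\binom{z-1-i}{\ell-1}D^\ell F(i).$$
The second sum has absolute value at most $\binom z\ell n^{-2\ell}\le1/n$. The first sum is thus a polynomial that meets the hypotheses of Theorem 3. Its degree is at most $\ell-1<c_0N/h$, a contradiction. ∎

**Theorem 8** (Cost of the explained variance). *Let $n^{-1/2}\le\eta\le d^{-14}$. Given quantum access to a separated matrix, estimating $p_{k_\theta}$ to additive error $\eta$ requires $\widetilde\Omega(\sqrt n/\eta)$ queries.*

*Proof.* Let $m(w)=\mathbb E_{\mathcal D_w}p_w$. By Lemma 4, uniformly for $w\ge N/4$,
$$m(w)=(1+o(1))\,\frac{3wd^6}{\mathrm e\,n}.$$
Take $h=\lceil\eta n\rceil\le N/8$. A maximal progression of step $h$ in $[N/4,3N/4]$ spans a length of at least $N/4$. One of its steps must therefore satisfy
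$$m(w+h)-m(w)\ge hd^6/n\ge\eta d^6.$$

The matrix $A$ is a function of $2n$ independent groups of variables. The group of a row contains its coordinates in all the $u_j$, together with the noise and rounding randomness of that row. The group of a column contains its coordinates in all the $v_j$. Changing one group changes only one row or column.

Deleting a row or column decreases $\sum_{i\le k}\sigma_i^2$ by an amount in $[0,n]$. Thus one group changes $p_k$ by at most $1/n$. The Efron–Stein inequality gives $\operatorname{Var}p_k\le1/n\le\eta^2$, for every fixed $k$.

Compare the algorithm's estimate with the midpoint of $m(w)$ and $m(w+h)$. By Chebyshev's inequality and Lemma 4, this distinguishes the two distributions with probability $2/3-o(1)$. Theorem 7 applies with $c=1/2$ and $\rho\ge1/(3\eta d^{13})$. ∎

With $\epsilon=\sqrt n$, the bound is $\widetilde\Omega(\|A\|_F/(\epsilon\eta))$. It matches the check on the factor score ratios' sum in [1].

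For $d^{-14}<\eta\le1/4$, the factor $1/\eta$ is poly-logarithmic and a simpler instance suffices. A matrix with $m$ rows $(1,y_i)$, where $y_i=\pm1$, has $\sigma_1^2=m+|\sum_iy_i|$. Comparing $\sigma_1$ with a threshold near $\sqrt{3m/2}$ is approximate counting, and needs $\Omega(\|A\|_F/\epsilon)$ queries [4].

**Theorem 9** (Cost of the reduced rank). *Fix $c\in(0,1)$ and let $n^{-1+c}\le\eta\le1/100$. Given quantum access to a separated matrix, estimating $k_\theta$ to relative error $\eta$ requires*
$$\widetilde\Omega\big(\min\{\sqrt n/\eta,\ (n/\eta)^{2/3}\}\big)$$
*queries. In particular, computing $k_\theta$ exactly requires $n^{4/3-o(1)}$ queries.*

*Proof.* Take $w=\lfloor N/2\rfloor$ and $h=\lceil2\eta N\rceil$. Then $(1+\eta)w<(1-\eta)(w+h)$. By Lemma 4, the estimate distinguishes $\mathcal D_w$ from $\mathcal D_{w+h}$. Apply Theorem 7, with $1/(3\eta)\le\rho\le1/(2\eta)$. For the exact count, take $\eta=n^{-1+c}$ with $c$ arbitrarily small. ∎

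For $\eta\ge n^{-1/2}$ the minimum is $\sqrt n/\eta$. This matches quantum counting, because on a separated matrix a $1/\mathrm{polylog}(n)$ fraction of the singular values lies above $\theta$.

## 4 Applications to machine learning

### 4.1 Principal component analysis

PCA is applied to centered data. Stacking $A$ on top of $-A$ centers every column and preserves the factor score ratios, so the lower bounds apply.

The cost of thresholding also depends on the gap at the threshold, which can be tiny. In the three classification experiments of [1], $\|A\|_F/\epsilon$ exceeds $1000$, while $\sqrt k<8$. If the analyst specifies $k$ instead of $\theta$, the gap can be avoided.

Normalize $\|A\|_F=1$ and consider
$$H(t)=kt+\sum_i\max\{\lambda^{(i)}-t,0\}.$$
This function is convex and has slope at most $k$. Its minimum over $t\ge0$ is $p_k$, attained at $t=\lambda^{(k)}$. We evaluate it by multilevel estimation [10, 11], so that the most expensive singular value estimates are used least often.

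**Algorithm 1** (Gap-free explained variance).

*Input:* quantum access to $A$, an integer $k\ge1$, and $\eta\in(0,1)$. *Output:* an estimate of $p_k$.

1. By binary search, find $t_*\in[\eta/k,\lambda^{(k)}+3\eta/k]$ such that fewer than $8k$ ratios are at least $t_*$.
2. Run a ternary search for the minimum of $H$ on $[t_*,4/k]$, until the interval has length at most $\eta/k$. Evaluate $H$ to error $O(\xi)$, where $\xi=\eta/\log_2(2/\eta)$.
3. Output an estimate of $H$ at the right endpoint.

**Theorem 10** (Gap-free explained variance). *Given quantum access to any non-zero real matrix, one can estimate $p_k$ to additive error $\eta$ in time $\widetilde O(\sqrt k/\eta)$. For large $k$ and $k^{-1/2}\le\eta\le(\log_2k)^{-15}$, this is optimal up to poly-logarithmic factors.*

*Proof.* We reduce all failure probabilities to a sufficiently small power of $\eta/k$, at logarithmic cost, and clip sampled variables to their stated ranges.

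*Step 1.* Let $t_j=j\eta/k$. To test $t=t_j$ with $j\ge1$, sample $\overline\sigma$ with precision $\eta/(4k\sqrt t)\le\sqrt t/4$. Consider the variable equal to $t/\overline\sigma^2$ if $\overline\sigma\ge\sqrt t$, and to zero otherwise.

Each index $i$ contributes at most $2t$ to its mean. It contributes at least $t/2$ if $\lambda^{(i)}\ge t_{j+1}$, and zero if $\lambda^{(i)}<t_{j-1}$. By Theorem 2, $\widetilde O(1/\sqrt{kt})$ calls distinguish a mean of at most $2kt$ from one of at least $4kt$. The time is $\widetilde O(\sqrt k/\eta)$.

The answer "high" implies $\lambda^{(k)}\ge t_{j-1}$. The answer "low" implies that fewer than $8k$ ratios reach $t_{j+1}$. These conclusions hold automatically at $j=0$ and $j=\lceil1/\eta\rceil$, respectively. Binary search finds a high $j$ followed by a low $j+1$, and we set $t_*=t_{j+2}$.

*Evaluating $H$.* Fix $t\in[t_*,4/k]$. Let $\varphi(\sigma)=1-t/\sigma^2$ for $\sigma\ge\sqrt t$, and zero otherwise. Then $H(t)=kt+\sum_i\lambda^{(i)}\varphi(\sigma_i)$. Put
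$$\delta_j=2^{1-j},\qquad\kappa_j=\delta_j(2\sqrt t+\delta_j),\qquad b_j=\frac{\kappa_j}{(\sqrt t+\delta_j)^2}.$$
For $\sigma\ge\sqrt t$ and $\sigma'=\max\{\sqrt t,\sigma-\delta_j\}$,
$$\sigma^2\big(\varphi(\sigma)-\varphi(\sigma-\delta_j)\big)=t\,\frac{\sigma^2-\sigma'^2}{\sigma'^2}\le\kappa_j. \tag{9}$$
Moreover, $\varphi(\sigma)-\varphi(\sigma-\delta_j)\le b_j$. This follows from (9) if $\sigma\ge\sqrt t+\delta_j$, and from monotonicity otherwise.

Let $y_j$ be an estimate of $\sigma_i$ with precision $\delta_j/4$, decreased by $3\delta_j/4$. Then $y_0\le0$ and $\sigma_i-\delta_j\le y_j\le y_{j+1}\le\sigma_i$. The increment $\varphi(y_{j+1})-\varphi(y_j)$ lies in $[0,b_j]$. By (9) and Step 1, its mean is at most $8k\kappa_j$.

Sum the increments over $j<J$, where $J$ is the first index with $k\kappa_J\le\xi$. By (9), the truncation error is at most $8\xi$. For $j<J$ we have
$$\kappa_jb_j\le4\delta_j^2,\qquad k\kappa_j>\xi,\qquad\delta_j\ge\xi/(5\sqrt k).$$
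Theorem 2 therefore estimates the mean of increment $j$ to error $O(\xi)$ with $\widetilde O(\sqrt k\,\delta_j/\xi)$ calls. Each call costs $\widetilde O(1/\delta_j)$. There are logarithmically many increments, so a logarithmic increase in the number of calls gives total error $O(\xi)$ in time $\widetilde O(\sqrt k/\xi)$.

*Steps 2 and 3.* The point $\max\{t_*,\lambda^{(k)}\}$ shows that the minimum on the initial interval is at most $p_k+3\eta$. By convexity, discarding an outer third after a noisy comparison increases the minimum by $O(\xi)$. There are $O(\log(2/\eta))$ rounds, and moving to the final right endpoint adds at most $\eta$. The total error is $O(\eta)$, and rescaling $\eta$ gives the upper bound.

*Optimality.* Choose $n$ with $N=k$. Each block with $t=\pi$ has two strengths equal to $3d^6\kappa$, where $\kappa=(2+\cos(\pi/d))/3=1-\Theta(d^{-2})$. Lemma 4 gives
$$\mathbb E_{\mathcal D_w}p_N=\frac{\sigma_*^2}{n^2}\big(w+(N-w)\kappa\pm O(Nd^{-3})\big).$$
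As in Theorem 8, some step of size $h=\lceil\eta n\rceil$ increases this mean by $\Omega(\eta d^4)$. The variance bound and the reduction in that proof give $\widetilde\Omega(\sqrt k/\eta)$. ∎

Analysts also inspect the whole sorted spectrum, known as the scree plot.

**Corollary 11** (Cost of the scree plot). *Estimating all sorted factor score ratios, with multiplicity, to additive error $\gamma$ requires $\gamma^{-4/3+o(1)}$ queries. Estimating all sorted singular values to additive error $\delta\|A\|_F$ requires $\delta^{-8/3+o(1)}$ queries.*

*Proof.* On a separated matrix, either output determines $k_\theta$ when $\gamma=1/n$ or $\delta=n^{-1/2}$. Apply Theorem 9. ∎

The second bound also holds for the eigenvalues of the symmetric matrix $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$. Classically, that problem can be solved with $\widetilde O(\delta^{-4})$ entry queries using row-norm sampling [12]. The quantum advantage in $1/\delta$ is therefore at most a power $3/2$, although related sampling problems have a quartic advantage [13].

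### 4.2 Correspondence analysis and latent semantic analysis

Both methods start from a contingency table. Given an $n\times n$ sign matrix $A$, let $J$ be the $2n\times2n$ all-ones matrix and define
$$A'=A\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad T=\tfrac12(J+A').$$
The table $T$ has entries in $\{0,1\}$ and uniform margins.

Correspondence analysis decomposes the standardized residual matrix of $T$, which is $A'/(2n)$. Its non-zero singular values are $\sigma_i/n$, so its factor score ratios are those of $A$.

Latent semantic analysis decomposes $T$ itself. Its non-zero singular values are $n$ and those of $A$. It has $k_\theta+1$ components above $\theta$, and they explain a fraction $(1+p_{k_\theta})/2$ of its squared norm.

In each row of $T$, every aligned pair of entries contains exactly one $1$. Thus only the leaves of either data structure depend on $A$, each through a single entry. Theorems 8 and 9 therefore hold for both methods, with $\eta$ changed by at most a constant factor.

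## 5 Conclusions

For $\eta\ge\epsilon/\|A\|_F$, nesting singular value estimation inside amplitude estimation is optimal in the worst case, up to poly-logarithmic factors. Stored entries and stored quantum states cannot remove the product of the two costs. Specifying the number of components instead of a threshold does remove the dependence on the gap.

Our bounds are asymptotic, and their logarithmic factors are large. They concern the data structure of [2] and entry queries, since arbitrary pre-processing could simply store the answer.

The exponent for exact counting remains between $4/3$ and $3/2$. The exponent $4/3$ comes from the factor $\sqrt L$ for splitting a string in (6), which is the natural place to look for an improvement.

## Appendix A: Related works

**Lower bounds for matrices.** Chakrabarti et al. [13] prove a quantum bound $\Omega(\|A\|_F/\|A\|)$ and a nearly quartic classical bound in this access model. Their results concern sampling at constant error. Chen, Gilyén, and de Wolf [14] prove a nearly $n^{3/2}$ entry-query bound for outputting a top eigenvector, whereas the outputs in Theorems 8 and 9 are single numbers. The $\Omega(n^2)$ bound for exact singularity [15] has no gap promise. Rank lower bounds are also known for matrix-vector queries over finite fields [16].

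**Distributions and quantum states.** Recent works derive quantum query lower bounds from moment matching [17, 18], and give nearly tight bounds for spectral properties of states [19, 20]. Bounds for copies or purifications of a state do not directly apply here, because our algorithms can also query individual rows and entries. Yuan et al. [21] estimate a smoothed retained variance from quantum samples.

**Techniques.** Matching spectral moments with Chebyshev nodes, and relating these moments to walks through the entries, both appear in Kong and Valiant [9]. Lemma 5 draws on Zhandry's purification of random oracles [6] and on the exponential potentials of the multiplicative adversary method [7]. Tracking partially built structures is reminiscent of Liu and Zhandry's analysis of multi-collisions [8]. We are not aware of an earlier use of a potential on strings, or of identity (8), to bound the degree in a planted count. Algorithm 1 combines a standard variational formula for $p_k$ with known quantum multilevel estimation [10, 11].
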